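# SHARP INFLUENCE BOUNDS AND CRITICAL DIMENSIONS FOR LOGIT EQUILIBRIA ON BOUNDED-DEGREE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite polymatrix game has a unique logit equilibrium when its projected payoff matrix has norm less than twice the temperature. One might expect this condition to let each agent ignore distant agents, and to remain sufficient when it holds with equality. We determine how far these expectations are correct on networks of bounded degree. For every finite network and every norm bound up to the threshold, we find the largest influence that a set of players can have on another player, up to constant factors. It is determined by a discounted capacity, and two-action games attain it. At the spectral threshold, all games on an infinite network have a unique equilibrium exactly when the network is recurrent. For symmetric interactions, the criterion is 4-parabolicity. On $\mathbb Z^d$, three guarantees therefore need separate treatment at this threshold. We show that repeated responses always converge exactly when $d=1$, uniqueness always holds exactly when $d\le2$, and uniqueness under symmetry always holds exactly when $d\le4$.

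## 1 INTRODUCTION

An agent in a large system usually interacts with only a few others. Those agents respond to their own neighbors, so an equilibrium policy can depend on rewards that the agent never observes. Decentralized learning is useful when this dependence fades with distance.

Entropy regularization weakens the dependence. Anonymous (2026), which we call the source paper, proves uniqueness and global convergence of logit responses when $q=\beta\|W_{\tan}\|_2/2<1$. Here $\beta$ is the inverse temperature and $W_{\tan}$ is the payoff matrix projected onto the simplex tangent space. The same constant 2 appears for every $\ell_p$ norm and for symmetric interactions, and a two-action example shows that it cannot be raised.

There is still room to improve the conclusions. The error bounds sum over all players, they degenerate as $q$ approaches one, and infinite systems are left open. We ask: *What is the strongest guarantee that the norm condition gives to an individual player?*

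We answer this question for polymatrix games on bounded-degree networks. Let $I$ be the largest change in the equilibrium policy of a player $o$ that a set of players $Z$ can cause. For every finite network and every $0<q\le1$, we prove

$$
(1-q)I^2+I^4\;\asymp\;\min_{\substack{\phi\ge0\\ \phi_o=1,\ \phi|_Z=0}}\ \sum_i\sum_{j\sim i}(q\phi_i-\phi_j)_+^2 .
$$

The constants depend only on the maximum degree. At $q=1$, the right side is the electrical conductance between $o$ and $Z$. The main step is the lower bound, which constructs a nearly extremal game on each network. We obtain corresponding formulas for every finite $p$, and for symmetric interactions with $1/2\le q\le1$.

These formulas limit every local algorithm. On square grids, reaching accuracy $\varepsilon$ in all games that satisfy the source paper's condition requires payoff information from distance $\exp(\Theta(\varepsilon^{-4}))$. On cubic grids, no fixed distance suffices when $\varepsilon$ is small. The formulas also give necessary and sufficient conditions for uniqueness on infinite networks. Finally, we construct a game on $\mathbb Z^2$ with $q=1$ whose equilibrium is unique, although repeated responses fail to converge from a topologically generic initial profile.

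## 2 RELATED WORK

**Norm conditions for logit responses.** The closest work is the source paper, which combines tangent projection with the softmax Lipschitz constant of Nair (2026); see also Wang (2026). We use its projected and quotient norms. It also sharpens the condition of Sun et al. (2024) for independent natural policy gradient (NPG). Our results depend on the cubic correction to the Lipschitz bound. This correction follows from a known comparison of total variation with Hilbert's metric (Cohen & Fausti, 2023).

**Decay of influence.** A spectral margin gives exponential decay between pairs of sites (Combes & Thomas, 1973; Demko et al., 1984; Shin et al., 2022). Neuman & Tuschmann (2026) and Cirant & Redaelli (2026) bound the effect of distant players in stochastic games under smallness conditions. Weitz (2005) relates influence conditions for Gibbs uniqueness to graph growth. Our estimates differ in being two-sided on each graph and uniform as the margin vanishes.

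**Capacity and critical behavior.** Capacities characterize critical percolation and critical Ising models on trees (Lyons, 1992; Pemantle & Peres, 2010). Our upper bounds follow the test-function method for nonlinear Liouville theorems (Brandolini et al., 1998; Mitidieri & Pohozaev, 2001). Gallay & Slijepčević (2001) show that dimension two is also the borderline for energy flow in extended gradient systems. To our knowledge, the capacity formulas for logit equilibria and their matching constructions are new.

## 3 THEORY

Theorems 1 and 2 determine the worst-case influence for general and symmetric interactions. Theorem 3 concerns learning at the threshold.

A network is a connected graph $(V,E)$ with at least two vertices and degrees at most $D$. It is finite unless stated otherwise. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $D$ and the exponent $p$.

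### 3.1 A SHARP BOUND ON INFLUENCE

Each player $i\in V$ has finitely many actions and a policy $x_i$. With $\sigma$ denoting softmax, the logit response is

$$
F_i(x)=\sigma\Big(\beta\Big(b_i+\sum_{j\sim i}W^{ij}x_j\Big)\Big). \tag{1}
$$

An equilibrium satisfies $x=F(x)$. One exists on every finite or infinite network, by the Schauder–Tychonoff theorem. For $1\le p<\infty$, define

$$
q_p(W)=\frac\beta2\,\sup_h\frac{\big(\sum_i\min_{a\in\mathbb R}\|(Wh)_i+a\mathbf 1\|_p^p\big)^{1/p}}{\big(\sum_i\|h_i\|_p^p\big)^{1/p}}. \tag{2}
$$

The supremum is over nonzero, finitely supported $h$ whose blocks each sum to zero. Thus $q_2(W)=\beta\|W_{\tan}\|_2/2$.

Fix a player $o$ and a set $Z\subseteq V\setminus\{o\}$. Call $x$ an *equilibrium off $Z$* if $x_i=F_i(x)$ for all $i\notin Z$. The *influence* $I_{p,q}(o,Z)$ is the supremum of $d_{\rm TV}(x_o,x'_o)$ over games with $q_p(W)\le q$ and pairs $x,x'$ of equilibria off $Z$. In particular, it bounds the effect of changing the payoffs of the players in $Z$.

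**The cubic correction.** Write $\operatorname{osc}z=\max_a z_a-\min_a z_a$, and let $N(A)$ be the set of players with a neighbor in $A$.

**Lemma 1.** *If two full-support distributions $\pi,\pi'$ have total variation distance $t$, then*

$$
\operatorname{osc}(\log\pi-\log\pi')\ge4\operatorname{artanh}t,\qquad
\langle\pi-\pi',\log\pi-\log\pi'\rangle\ge4t\operatorname{artanh}t. \tag{3}
$$

*For any profiles $x,x'$, put $t_i=d_{\rm TV}(x_i,x'_i)$ and $e_i=\frac14\operatorname{osc}(\beta W(x-x'))_i$. If $q_p(W)\le q$, every finite set $A$ satisfies*

$$
\sum_{i\in A}e_i^p\le q^p\sum_{j\in N(A)}t_j^p. \tag{4}
$$

Appendix A.1 gives the proof. For two equilibria off $Z$, (3) gives $e_i\ge\operatorname{artanh}t_i\ge t_i(1+t_i^2/3)$ when $i\notin Z$. Hence

$$
\sum_{i\in A}\Big(t_i^p+\tfrac13t_i^{p+2}\Big)\le q^p\sum_{j\in N(A)}t_j^p\qquad(A\subseteq V\setminus Z). \tag{5}
$$

Taking $Z=\varnothing$ and $A=V$ shows that finite games have a unique equilibrium even at $q=1$.

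**Discounted capacity.** A *test function* is a map $\phi:V\to[0,\infty)$ with $\phi_o=1$ and $\phi|_Z=0$. For $P>1$ and $0\le\rho\le1$, let

$$
\operatorname{cap}_{P,\rho}(o,Z)=\min_\phi\sum_i\sum_{j\sim i}(\rho\phi_i-\phi_j)_+^P. \tag{6}
$$

Replacing $\phi$ by $\min(\phi,1)$ increases no term, so a minimizer with values in $[0,1]$ exists. At $\rho=1$, this is the usual $P$-capacity.

**Theorem 1.** *Let $1\le p<\infty$ and $0<q\le1$. Set $P=1+p/2$ and $\rho=q^{p/P}$. On every finite network of maximum degree at most $D$, the influence $I=I_{p,q}(o,Z)$ satisfies*

$$
(1-q)I^p+I^{p+2}\asymp\operatorname{cap}_{P,\rho}(o,Z). \tag{7}
$$

*The lower bound holds already for two-action games.*

*Proof of the upper bound.* Take a minimizer $\phi$ with values in $[0,1]$, and put $\phi_j^+=\max_{i\sim j}\phi_i$. Apply (5) to $A=\{i:\phi_i^P>z\}$ and integrate over $z>0$. Since $q^p=\rho^P$,

$$
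\sum_jT_j\le0,\qquad T_j:=\big(\phi_j^P-(\rho\phi_j^+)^P\big)t_j^p+\tfrac13\phi_j^Pt_j^{p+2}.
$$

At $o$ we have $T_o\ge(1-q)t_o^p+t_o^{p+2}/3$.

For $j\ne o$, let $\delta_j=(\rho\phi_j^+-\phi_j)_+$. The mean value theorem gives

$$
(\rho\phi_j^+)^P-\phi_j^P\le C(\phi_j^{P-1}\delta_j+\delta_j^P).
$$

Our choice of $P$ makes $\phi_j^{P-1}t_j^p=(\phi_j^Pt_j^{p+2})^{1-1/P}$. Young's inequality and $t_j\le1$ therefore give $T_j\ge-C\delta_j^P$. Summing,

$$
T_o\le C\sum_j\delta_j^P\le C\operatorname{cap}_{P,\rho}(o,Z).\qquad\square
$$

**Two-action games.** For a scalar matrix $J$ supported on edges, set

$$
W^{ij}=\frac{J_{ij}}\beta\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b=0,\qquad x_i=\Big(\frac{1+y_i}2,\frac{1-y_i}2\Big). \tag{8}
$$

Then $q_p(W)=\|J\|_{p\to p}$, and the response is $y\mapsto\tanh(Jy)$. The profile $y=0$ is an equilibrium.

**Lemma 2.** *Suppose $J$ has nonnegative entries and a vector $0\le v\le C$ satisfies*

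$$
(Jv)_i\ge v_i+cv_i^3\qquad(i\notin Z). \tag{9}
$$

*Then (8) has an equilibrium $y$ off $Z$ with $y\ge\epsilon v$, where $\epsilon=\min\{\sqrt c,1/(2C)\}$. Changing $b$ only on $Z$ makes $y$ an equilibrium.*

*Proof.* On $[0,1/2]$ we have $\operatorname{artanh}z\le z+z^3$. Thus $\epsilon v_i\le\tanh((J\epsilon v)_i)$ off $Z$. Start at $\epsilon v$, hold the coordinates in $Z$ fixed, and iterate the other responses. The iterates increase to the required $y$. For $i\in Z$, take $b_i=\beta^{-1}(\operatorname{artanh}y_i-(Jy)_i)(1,-1)$. □

It remains to satisfy (9) with $v_o$ large. The norm constraint couples all entries of $J$, but a suitable parametrization turns the problem into a concave program whose Lagrangian separates over edges. Its dual is comparable to (6). Appendix A.1 carries out this construction.

### 3.2 INFLUENCE UNDER SYMMETRIC INTERACTIONS

Let $I_q^{\rm sym}(o,Z)$ be the influence over games with $W=W^\top$ and $q_2(W)\le q$. For a test function $\psi$, put

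$$
n_{ij}=\psi_i^2+\psi_j^2,\qquad \xi_{ij}=(qn_{ij}-2\psi_i\psi_j)_+,\qquad
\mathcal E(\psi)=\sum_{\{i,j\}\in E}\frac{\xi_{ij}^2}{n_{ij}}, \tag{10}
$$

with $0/0=0$. Define $\operatorname{cap}^{\rm sym}_q(o,Z)=\inf_\psi\mathcal E(\psi)$.

**Theorem 2.** *Let $1/2\le q\le1$. On every finite network of maximum degree at most $D$, the influence $I=I_q^{\rm sym}(o,Z)$ satisfies*

$$
(1-q)I^2+I^4\asymp\operatorname{cap}^{\rm sym}_q(o,Z). \tag{11}
$$

*Moreover, with $\rho=1-\sqrt{2(1-q)}$,*

$$
\tfrac12\operatorname{cap}_{4,\rho}(o,Z)\le\operatorname{cap}^{\rm sym}_q(o,Z)\le8\operatorname{cap}_{4,1}(o,Z). \tag{12}
$$

*At $q=1$, (11) remains true if the norm bound is weakened to $\beta\lambda_{\max}(W_{\tan})\le2$.*

At the threshold, symmetry thus replaces 2-capacity by 4-capacity. The contributions from the two ends of an edge cancel to first order in the gradient of the test function. Appendix A.2 proves both directions.

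### 3.3 LOCAL RULES AND INFINITE NETWORKS

Let $Z$ consist of the players at distance at least $R\ge1$ from $o$. An *$R$-local rule* estimates the equilibrium policy of $o$ from the network and the payoffs of the players outside $Z$. It may use randomness and unlimited computation.

**Corollary 1.** *In either class of games in Theorems 1 and 2, the smallest worst-case expected total variation error of an $R$-local rule is of order $I$.*

On an infinite network, let $B_R(o)$ be the ball of radius $R$. Define each capacity from $o$ to infinity as the decreasing limit of its values in $B_R(o)$, with $Z$ the sphere of radius $R$. The network is *$P$-parabolic* if $\operatorname{cap}_{P,1}(o,\infty)=0$ for every $o$. For $P=2$, this is recurrence of simple random walk.

**Corollary 2.** *Consider an infinite network of bounded degree and either class of games in Theorems 1 and 2. Every game in the class has a unique equilibrium if and only if the corresponding capacity to infinity vanishes at every player. Otherwise, the class contains a two-action game with $b=0$ and at least three equilibria. At $q=1$, the criteria are:*

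- *recurrence, for the spectral norm;*
- *$(1+p/2)$-parabolicity, for the $\ell_p$ norm;*
- *4-parabolicity, for symmetric interactions.*

Appendix A.3 proves both corollaries.

### 3.4 LEARNING DYNAMICS AT THE THRESHOLD

With relative step size $0<\eta\le1$, independent NPG is

$$
x_i^{k+1}\propto(x_i^k)^{1-\eta}F_i(x^k)^\eta. \tag{13}
$$

The choice $\eta=1$ gives repeated responses, or Picard iteration.

**Theorem 3.** *Let the network be finite or infinite, let $q_2(W)\le1$, and let $x^\star$ be an equilibrium. Write $t_i^k=d_{\rm TV}(x_i^k,x_i^\star)$.*

*(a) From every initial profile, Picard iteration satisfies*

$$
t_o^k\le2\Big(\sum_{r=0}^{k-1}|B_r(o)|^{-1}\Big)^{-1/2}\qquad(k\ge1).
$$

*(b) On a finite or recurrent network, (13) satisfies $K^{-1}\sum_{k<K}(t_i^k)^2\to0$ for every player and every full-support initial profile.*

*(c) Some two-action game on $\mathbb Z^2$ has $q_2(W)=1$, a unique equilibrium, and a player $o$ for which Picard iteration has $\limsup_k t_o^k>0$. This holds on a dense $G_\delta$ set of initial profiles in the product topology.*

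The example in (c) is built from Hadamard blocks. A faint perturbation spread over a large region loses little to the cubic term, and it can later focus on one player. Appendix A.4 contains the proofs.

## 4 EXAMPLES

### 4.1 LATTICES

Let $Z$ be the sphere of radius $R\ge2$ around $o$ in $\mathbb Z^d$, and work in $B_R(o)$. For $1-1/R\le\rho\le1$,

$$
\operatorname{cap}_{P,\rho}(o,Z)\asymp S^{1-P},\qquad S=\sum_{r=1}^Rr^{-(d-1)/(P-1)}. \tag{14}
$$

For the upper bound, use a radial test function whose $r$th decrement is the $r$th summand divided by $S$.

For the lower bound, follow Levin & Peres (2010) and use the outward path of a Pólya urn started with one ball of each of $d$ colors. After $r$ steps, its position is uniform on the radius-$r$ sphere in the nonnegative orthant. It therefore uses any given edge at that level with probability $O(r^{1-d})$. Along every such path, telescoping gives $\sum(\rho\phi_i-\phi_j)_+\ge\rho^R\ge1/4$. Averaging and applying Hölder's inequality proves (14).

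This recovers the fact that $\mathbb Z^d$ is $P$-parabolic exactly when $d\le P$ (Maeda, 1977). Hence $q_p(W)\le1$ guarantees uniqueness exactly when $d\le1+p/2$.

Table 1 follows from (7), (11), (12), (14), Corollary 2 and Theorem 3. In the stated ranges, $1-q\le C\sqrt{\operatorname{cap}}$, so $I\asymp\operatorname{cap}^{1/4}$. For the Picard row with $d>2$, place the game of Theorem 3(c) in a coordinate plane.

*Table 1: The spectral condition on $\mathbb Z^d$. The first two rows give the order of influence from distance $R$. The others state whether a property holds for all games with $q\le1$.*

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| General, $0\le1-q\le1/R$ | $R^{-1/4}$ | $(\log R)^{-1/4}$ | $1$ | $1$ | $1$ |
| Symmetric, $0\le1-q\le1/(2R^2)$ | $R^{-3/4}$ | $R^{-1/2}$ | $R^{-1/4}$ | $(\log R)^{-3/4}$ | $1$ |
| Picard convergence at each player | yes | no | no | no | no |
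| Uniqueness | yes | yes | no | no | no |
| Uniqueness under symmetry | yes | yes | yes | yes | no |

The first two rows include finite games that satisfy the source paper's strict condition. Together with Corollary 1, they give the distance requirements stated in the introduction.

### 4.2 TREES

Let $p=2$ and $0<q<1$, and root an infinite bounded-degree tree at $o$. Substitute $\phi_i=q^{|i|}\chi_i$ in (6), where $|i|$ is the depth. Replacing $\chi$ by its running minimum along paths from the root increases no outward term and makes every inward term zero. The capacity is therefore the effective conductance when the edge above $i$ has conductance $q^{2|i|}$.

Lyons (1992) proves that this conductance to infinity is positive exactly when bond percolation with parameter $q^2$ connects $o$ to infinity with positive probability. Thus some game with $q_2(W)\le q$ has multiple equilibria if and only if the tree percolates at $q^2$. This includes the critical parameter.

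## 5 CONCLUSION

On a bounded-degree network, capacity determines what a norm condition guarantees to one player in a polymatrix game. Two-action games match the resulting bounds on every network. At the sharp constant, convergence of repeated responses, uniqueness, and uniqueness under symmetry have critical dimensions one, two, and four.

**Limitations and future work.** The influence bounds are worst-case statements, and our extremal games are generally not translation invariant. We have not optimized the dependence on degree. We also do not know whether NPG with $\eta<1$ converges without time averaging on every recurrent network at $q=1$.

## A PROOFS OF THE MAIN RESULTS

### A.1 GENERAL INTERACTIONS

*Proof of Lemma 1.* Assume $t>0$. Let $a$ and $a'=a-t$ be the masses that $\pi$ and $\pi'$ give to the set $\{\pi>\pi'\}$. Then

$$
L:=\log\frac a{a'}-\log\frac{1-a}{1-a'}=\int_{a'}^a\frac{dz}{z(1-z)}\ge4\operatorname{artanh}t,
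$$

because an interval of length $t$ gives the smallest integral when centered at $1/2$. A ratio of sums lies between the extreme coordinate ratios, so the oscillation in (3) is at least $L$. The inner product in (3) is the sum of the two relative entropies, which is at least $tL$ by the log-sum inequality.

For (4), note that

$$
\min_a\|z+a\mathbf 1\|_p^p\ge2\big(\tfrac12\operatorname{osc}z\big)^p,\qquad \|x_j-x'_j\|_p^p\le2t_j^p.
$$

The second inequality holds because the positive and negative parts each have mass $t_j$. Apply (2) to the restriction of $x-x'$ to $N(A)$. This gives $2\sum_A(2e_i)^p\le(2q)^p\,2\sum_{N(A)}t_j^p$. □

**A duality step.** Both constructions use the following fact. Let $g_i$, for $i\notin Z$, be continuous concave functions on a cube. Suppose that

$$
\max_w\sum_{i\notin Z}\lambda_ig_i(w)\ge\kappa\lambda_o\quad\text{for all }\lambda\ge0. \tag{15}
$$

Then a single point $w$ satisfies $g_o(w)\ge\kappa$ and $g_i(w)\ge0$ for every other $i\notin Z$. To see this, apply the minimax theorem to $\sum_i\lambda_ig_i(w)-\kappa\lambda_o$, with $\lambda$ in the probability simplex.

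*Proof of the lower bound in Theorem 1.* Write $\Gamma=\operatorname{cap}_{P,\rho}(o,Z)$, and assume $\Gamma>0$. Define $s>0$ by

$$
(1-q)s^p+s^{p+2}=\Gamma.
$$

The indicator of $o$ is a test function, so $\Gamma\le D$ and $s\le C$. We will satisfy (9) with $\|J\|_{p\to p}\le q$ and $v_o\ge cs$.

*Step 1: arc weights.* Give each arc $i\to j$ between neighbors a weight $w_{ij}\in[0,1]$. Define the concave balances

$$
g_i(w)=\sum_{j\sim i}\big(q^pw_{ij}-w_{ji}-w_{ji}^{1+2/p}\big).
$$

Extend the multipliers by zero on $Z$, and write $\lambda_i=\phi_i^P$. Since $1+2/p=P/(P-1)$, the arc $i\to j$ contributes

$$
\big((\rho\phi_i)^P-\phi_j^P\big)w_{ij}-\phi_j^Pw_{ij}^{P/(P-1)}
$$

to $\sum_i\lambda_ig_i$.

Let $\delta=(\rho\phi_i-\phi_j)_+$. If $\delta=0$, take $w_{ij}=0$. Otherwise take $w_{ij}=(\delta/(2\rho\phi_i))^{P-1}$. Using $(\rho\phi_i)^P-\phi_j^P\ge(\rho\phi_i)^{P-1}\delta$ and $\phi_j\le\rho\phi_i$, the contribution is at least

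$$
2^{1-P}\delta^P-2^{-P}\delta^P=2^{-P}\delta^P.
$$

By homogeneity, (15) holds with $\kappa=2^{-P}\Gamma$. Fix the weights supplied by the duality step.

*Step 2: amplification at $o$.* Choose a neighbor $o'$ of $o$. Add two parallel arcs:

$$
o'\to o\ \text{ of weight }\gamma=(c_0s)^p,\qquad
o\to o'\ \text{ of weight }\gamma'=(q^p\gamma-\gamma^{1+2/p})_+.
$$

Count each as a separate arc in the balances. Since $\gamma'\le\gamma$, the balance at $o'$ changes by $q^p\gamma-\gamma'-(\gamma')^{1+2/p}\ge0$. For $c_0\le1$, the balance at $o$ falls by at most

$$
(1-q^{2p})\gamma+2\gamma^{1+2/p}\le2p\,c_0^p\,\Gamma.
$$

Choose the constant $c_0$ so that this is at most $\kappa$ and $\gamma\le1$. All balances off $Z$ remain nonnegative.

*Step 3: the game.* Let $\bar w_{ij}$ be the total weight from $i$ to $j$. Put

$$
r_i=\sum_j\bar w_{ij},\qquad v_j=\Big(\sum_i\bar w_{ij}\Big)^{1/p},\qquad
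J_{ij}=\frac{q\,\bar w_{ij}}{r_i^{1-1/p}v_j},
$$

with $J_{ij}=0$ when $\bar w_{ij}=0$. Jensen's inequality gives

$$
|(Jz)_i|^p\le q^p\sum_{j:\bar w_{ij}>0}\bar w_{ij}\frac{|z_j|^p}{v_j^p}.
$$

Summing over $i$ proves $\|J\|_{p\to p}\le q$.

Each player has at most $D+1$ incoming arcs, so $v_i\le C$. For $i\notin Z$, nonnegativity of the balance and the power-mean inequality give $q^pr_i\ge v_i^p+(D+1)^{-2/p}v_i^{p+2}$. Since $v_i$ is bounded,

$$
(Jv)_i=qr_i^{1/p}\ge v_i+cv_i^3.
$$

Finally, $v_o\ge\gamma^{1/p}=c_0s$. Lemma 2 gives $I\ge y_o/2\ge cs$, which proves the lower bound. □

### A.2 SYMMETRIC INTERACTIONS

*Proof of the upper bound in Theorem 2.* Let $x,x'$ be equilibria off $Z$. Put $J=\beta W_{\tan}/2$ and $u_i=(x_i-x'_i)/\sqrt2$. Then $\|u_i\|_2\le t_i$, and (3) gives

$$
\langle u_i,(Ju)_i\rangle\ge t_i^2+\tfrac13t_i^4\qquad(i\notin Z). \tag{16}
$$

*Step 1: flattening the test function.* Fix a test function $\psi$. Because $q\ge1/2$,

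$$
\psi_j<\psi_i/8\quad\Longrightarrow\quad\xi_{ij}\ge n_{ij}/4. \tag{17}
$$

If a neighbor of $o$ has $\psi_j<1/8$, then $\mathcal E(\psi)\ge1/16$, and $(1-q)t_o^2+t_o^4\le C\mathcal E(\psi)$ follows from $t_o\le1$.

Otherwise replace $\psi$ by $\min(8\psi,1)$. This multiplies the energy by at most 64. Indeed, each term equals $n_{ij}(q-2\psi_i\psi_j/n_{ij})_+^2$, and truncation increases neither factor. We may thus assume that $\psi=1$ at $o$ and all its neighbors.

*Step 2: a weighted estimate.* We claim that

$$
\sum_i\psi_i^2\big(\langle u_i,(Ju)_i\rangle-\|u_i\|_2^2\big)+2(q^{-1}-1)\langle u_o,(Ju)_o\rangle
\le2\sum_{\{i,j\}\in E}\xi_{ij}t_it_j. \tag{18}
$$

This estimate does not use $\psi|_Z=0$, so by continuity we may prove it for $\psi>0$. We combine Combes–Thomas weights with the periodic-extension argument used for Bernstein's inequality.

Choose $\theta\ge0$ with $\cosh\theta=1/q$. Set $f_i=\log\psi_i+\theta\mathbf 1_{i=o}$ and $z_i=\psi_iu_i$. By symmetry of $J$, the left side of (18) equals

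$$
\sum_{i,j}\cosh(f_i-f_j)\langle z_i,J_{ij}z_j\rangle-\|z\|_2^2. \tag{19}
$$

Let $\mu$ be the $2\theta$-periodic extension of $\cosh$ from $[-\theta,\theta]$, with $\mu\equiv1$ if $\theta=0$. For $\theta>0$, its Fourier coefficients are

$$
\frac{(-1)^m\theta\sinh\theta}{\theta^2+\pi^2m^2},\qquad m\in\mathbb Z.
$$

Their absolute values sum to $\mu(\theta)=1/q$. Each Fourier mode of $\mu(f_i-f_j)$ conjugates $J$ by a diagonal unitary matrix. Since $\|J\|_2\le q$,

$$
\sum_{i,j}\mu(f_i-f_j)\langle z_i,J_{ij}z_j\rangle\le\|z\|_2^2. \tag{20}
$$

The function $\mu$ is $(\sinh\theta)$-Lipschitz, and $\cosh$ is convex. Therefore

$$
0\le\cosh a-\mu(a)\le2(\cosh a-1/q)_+\qquad(a\in\mathbb R).
$$

Edges at $o$ contribute nothing to this remainder. Since $\|J_{ij}\|_2\le q$, the two orientations of any other edge contribute at most $2\xi_{ij}t_it_j$ in total. Together with (19) and (20), this proves (18).

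*Step 3: absorbing the remainder.* Equations (16) and (18) give

$$
\tfrac13\sum_i\psi_i^2t_i^4+2(1-q)t_o^2\le2\sum_{\{i,j\}\in E}\xi_{ij}t_it_j.
$$

Consider an edge with $\psi_i\ge\psi_j$ and $n_{ij}>0$. If $\psi_j<\psi_i/8$, then (17) gives $2\xi_{ij}t_it_j\le8\xi_{ij}^2/n_{ij}$. Otherwise $n_{ij}t_i^2t_j^2\le33(\psi_i^2t_i^4+\psi_j^2t_j^4)$, and the arithmetic–geometric mean inequality gives

$$
2\xi_{ij}t_it_j\le\frac{\psi_i^2t_i^4+\psi_j^2t_j^4}{6D}+198D\,\frac{\xi_{ij}^2}{n_{ij}}.
$$

Summing over edges yields $t_o^4/6+2(1-q)t_o^2\le198D\,\mathcal E(\psi)$. Taking the infimum over the original test function proves the upper bound.

At $q=1$, (20) needs only $\lambda_{\max}(J)\le1$. This also implies $\|J_{ij}\|_2\le1$, by restriction to two players, because the diagonal blocks vanish. The eigenvalue version follows. □

*Proof of the lower bound in Theorem 2.* Write $\Gamma=\operatorname{cap}^{\rm sym}_q(o,Z)\le D$, assume $\Gamma>0$, and define $s>0$ by $(1-q)s^2+s^4=\Gamma$.

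*Step 1: edge amplitudes.* Give each edge $e=\{i,j\}$ two amplitudes $a_{e,i},a_{e,j}\in[0,1]$, and set

$$
g_i=\sum_{e=\{i,j\}}\big(q\,a_{e,i}a_{e,j}-a_{e,i}^2-a_{e,i}^4\big).
$$

These balances are concave in the squared amplitudes. Write $\lambda_i=\psi_i^2$, extended by zero on $Z$. If $\xi_{ij}=0$, take both amplitudes to be zero. If $\xi=\xi_{ij}>0$, amplitudes $a$ at $i$ and $a'$ at $j$ contribute

$$
\xi aa'-(\psi_ia-\psi_ja')^2-\psi_i^2a^4-\psi_j^2(a')^4
$$

to $\sum_i\lambda_ig_i$. By homogeneity, take $\psi_i=1\ge\psi_j=r$, so that $\xi\le1$.

- If $\xi\le4r$, choose $(a')^2=\xi/(4r)$ and $a=ra'$. The contribution is at least $\xi^2/4-\xi^2/8$.
- If $\xi>4r$, choose $a'=1$ and $a=\xi/4$. The contribution is at least $\xi^2(\frac14-\frac1{16}-\frac1{256}-\frac1{16})$.

In both cases it is at least $\xi_{ij}^2/(9n_{ij})$. Thus (15) holds with $\kappa=\Gamma/9$. Fix the resulting amplitudes.

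*Step 2: amplification at $o$.* Add a parallel edge from $o$ to a neighbor $o'$. Give it amplitude $a=c_0s$ at $o$ and $a'=(qa-a^3)_+$ at $o'$. The balance at $o'$ changes by $a'(qa-a'-(a')^3)\ge0$. For $c_0\le1$, the balance at $o$ falls by at most

$$
2(1-q)a^2+2a^4\le2c_0^2\Gamma.
$$

For a small constant $c_0$, we have $a\le1$ and all balances off $Z$ remain nonnegative.

*Step 3: the game.* Put

$$
v_i^2=\sum_{e\ni i}a_{e,i}^2,\qquad J_{ij}=\frac q{v_iv_j}\sum_{e=\{i,j\}}a_{e,i}a_{e,j},
$$

with zero rows and columns where $v_i=0$. This matrix is symmetric. The inequality $2|\alpha\alpha'|\le\alpha^2+(\alpha')^2$ on each edge gives $|\langle z,Jz\rangle|\le q\|z\|_2^2$. Off $Z$, the balances give

$$
v_i(Jv)_i\ge v_i^2+\frac{v_i^4}{D+1}.
$$

Also $v_i^2\le D+1$ and $v_o\ge c_0s$. Lemma 2 yields $I\ge cs$. □

*Proof of (12).* Substitute $\psi=\phi^2$, and consider an edge with $\phi_i\ge\phi_j$. Then

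$$
\xi_{ij}=\big[(\phi_i^2-\phi_j^2)^2-(1-q)(\phi_i^4+\phi_j^4)\big]_+.
$$

The upper bound follows from $(\phi_i+\phi_j)^4\le8n_{ij}$. For the lower bound, use $n_{ij}\le2\phi_i^4$ and

$$
\xi_{ij}\ge\phi_i^2\big[(\phi_i-\phi_j)^2-2(1-q)\phi_i^2\big]_+\ge\phi_i^2(\rho\phi_i-\phi_j)_+^2.\qquad\square
$$

### A.3 LOCAL RULES AND INFINITE NETWORKS

*Proof of Corollary 1.* Freeze the players in $Z$ at uniform policies and solve the remaining equations. This local rule has error at most $I$.

Conversely, the upper bounds give $I\le Cs$, with $s$ as in the constructions. Those constructions and Lemma 2 give two games that differ only in $b|_Z$. Their unique equilibria are at distance at least $cs\ge c'I$ at $o$. A local rule has the same output distribution in both games, so its expected error is at least $c'I/2$ in one of them. □

*Proof of Corollary 2.* Restricting a game to a ball preserves symmetry and the norm or eigenvalue bound. Two equilibria restrict to equilibria off the boundary sphere. If the capacity to infinity vanishes at $o$, the upper bounds force them to agree at $o$.

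Suppose instead that the capacity is positive at some $o$. On $B_R(o)$, the constructions give $J^{(R)}$ and $y^{(R)}$ with entries in $[0,1]$. They satisfy $y^{(R)}=\tanh(J^{(R)}y^{(R)})$ on $B_{R-1}(o)$, and $\inf_Ry_o^{(R)}>0$. Extend them by zero and pass to an entrywise convergent subsequence.

The norm bound passes to the limit on finitely supported vectors, and symmetry is preserved. Each equation involves finitely many entries, so the limit satisfies $y=\tanh(Jy)$ with $y_o>0$. Hence $y$, $0$, and $-y$ are distinct equilibria. The criteria at $q=1$ follow from (6) and (12). □

### A.4 LEARNING DYNAMICS

*Proof of Theorem 3(a).* For $0\le r\le k$, let $Q_r=\sum_{i\in B_r(o)}(t_i^{k-r})^2$. We may assume $Q_0>0$. Lemma 1 and Cauchy–Schwarz give

$$
Q_{r+1}\ge Q_r+\frac{Q_r^2}{3|B_r(o)|}\qquad(r<k).
$$

Since $Q_r\le|B_r(o)|$, it follows that $Q_r^{-1}-Q_{r+1}^{-1}\ge1/(4|B_r(o)|)$. Sum over $r<k$. □

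*Proof of Theorem 3(b).* Let $\delta_i^k=\frac14\operatorname{osc}(\log x_i^k-\log x_i^\star)$. Define $e_i^k$ as in Lemma 1 for the pair $x^k,x^\star$. Equation (13) gives $\delta_i^{k+1}\le(1-\eta)\delta_i^k+\eta e_i^k$. By convexity of the square and telescoping,

$$
\sum_{k<K}(\delta_i^k)^2\le\frac{(\delta_i^0)^2}\eta+\sum_{k<K}(e_i^k)^2.
$$

Take any subsequence along which all averages $K^{-1}\sum_{k<K}(t_i^k)^2$ converge, and call the limits $\bar t_i^{\,2}$. By (3), (4), and Jensen's inequality, $\bar t$ satisfies (5) for every finite $A$, with $p=2$ and $q=1$. The upper-bound proof of Theorem 1 used only (5) and $t_i\le1$. Finiteness or recurrence therefore gives $\bar t=0$. A diagonal argument shows that the full averages tend to zero. □

*Proof of Theorem 3(c).*

*Step 1: an orthogonal interaction.* We use a periodic real version of the network of Chalker & Coddington (1988). Write $y_n^{ab}=y_{2n+(a,b)}$ for $n\in\mathbb Z^2$ and $a,b\in\{0,1\}$. With $\mathbf e_1,\mathbf e_2$ the coordinate vectors, define

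$$
\begin{aligned}
\sqrt2\,(Jy)^{10}_n&=y^{00}_n+y^{11}_n,&\qquad \sqrt2\,(Jy)^{00}_n&=y^{10}_{n-\mathbf e_1}+y^{01}_{n-\mathbf e_2},\\
\sqrt2\,(Jy)^{01}_n&=y^{00}_n-y^{11}_n,& \sqrt2\,(Jy)^{11}_n&=y^{10}_{n+\mathbf e_2}-y^{01}_{n+\mathbf e_1}.
\end{aligned}
$$

Only nearest neighbors interact. The pairs $(y_n^{00},y_n^{11})$ and $(y^{10}_{n+\mathbf e_2},y^{01}_{n+\mathbf e_1})$ partition the inputs. Each is sent by a normalized Hadamard matrix to a pair of outputs, and these pairs partition the outputs. Hence $J$ is orthogonal on $\ell_2$. By Corollary 2, zero is the only equilibrium of $F(y)=\tanh(Jy)$.

*Step 2: a dispersing vector.* On the coordinates $(y^{00},y^{11})$, the operator $J^2$ has Fourier symbol

$$
\frac12\begin{pmatrix}e^{-\mathrm i\alpha_1}&e^{-\mathrm i\alpha_2}\\ e^{\mathrm i\alpha_2}&-e^{\mathrm i\alpha_1}\end{pmatrix}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

Its determinant is one, and its eigenvalues $e^{\pm\mathrm i\omega(\alpha)}$ satisfy $2\cos\omega=\cos\alpha_1+\cos\alpha_2$. At $(0,\pi)$ they are distinct, with $\omega=\pi/2$ and $\nabla^2\omega=\operatorname{diag}(1/2,-1/2)$.

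Let $\chi$ be a smooth eigenvector field for $e^{\mathrm i\omega}$, multiplied by a nonzero smooth cutoff supported near this point. We use the stationary phase estimate (Stein, 1993, Chapter VIII, §3): if $\omega$ is smooth and its Hessian is nonsingular on the support of $\chi\in C_c^\infty(\mathbb R^2)$, then

$$
\sup_{n\in\mathbb R^2}\Big|\int e^{\mathrm i(\langle n,\alpha\rangle+k\omega(\alpha))}\chi(\alpha)\,d\alpha\Big|\le\frac{C_{\chi,\omega}}{1+|k|}.
$$

Let $\zeta$ be a nonzero real or imaginary part of the inverse Fourier transform of $\chi$, extended by zero on the other coordinates. Rescale it so that $\zeta_o=1$ at some player $o$. Since $J$ is real and $\|J\|_{\infty\to\infty}=\sqrt2$,

$$
\zeta\in\ell_2,\qquad\|J^k\zeta\|_\infty\le\frac C{1+|k|}\quad(k\in\mathbb Z). \tag{21}
$$

*Step 3: focusing under the nonlinear response.* Let $y(0)$ be finitely supported with entries in $(-1,1)$. Put $y(j)=F^j(y(0))$ and $a(j)=Jy(j)$. For $|a|\le\sqrt2$ we have $a^2-\tanh^2a\ge ca^4$. Orthogonality therefore gives $\|y(j)\|_2^2-\|y(j+1)\|_2^2\ge c\|a(j)\|_4^4$. Consequently,

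$$
\sum_j\|a(j)\|_4^4<\infty,\qquad y_o(j)\to0. \tag{22}
$$

For a target time $k$, set $z(j)=\epsilon J^{j-k}\zeta$. Integrating $1-\tanh'(a)=\tanh^2a\le a^2$ gives

$$
|\tanh(a+z)-\tanh a-z|\le2a^2|z|+|z|^3.
$$

By (21), for $0\le j<k$,

$$
\big\|F(y(j)+z(j))-y(j+1)-z(j+1)\big\|_2\le\frac{C\epsilon\|a(j)\|_4^2}{k-j}+\frac{C\epsilon^3}{(k-j)^2}.
$$

The map $F$ is nonexpansive on $\ell_2$, so the total error is at most the sum of these bounds. By (22), the first terms form a convolution of two square-summable sequences, which tends to zero as $k\to\infty$. Thus

$$
\limsup_{k\to\infty}\big|F^k\big(y(0)+\epsilon J^{-k}\zeta\big)_o-\epsilon\big|\le C\epsilon^3, \tag{23}
$$

where $C$ does not depend on $y(0)$. Fix $\epsilon>0$ with $C\epsilon^2<1/2$.

*Step 4: generic nonconvergence.* Let $U_K$ be the set of $y\in[-1,1]^{\mathbb Z^2}$ such that $F^k(y)_o>\epsilon/2$ for some $k\ge K$. It is open in the product topology. By (21), the perturbed profiles in (23) converge uniformly to $y(0)$, and they are feasible for large $k$. By (23), they eventually belong to $U_K$. The permitted profiles $y(0)$ are dense, so $U_K$ is dense.

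Baire's theorem shows that $\bigcap_KU_K$ is a dense $G_\delta$ set. Every initial profile in it satisfies $\limsup_kt_o^k\ge\epsilon/4$. □
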